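# HOW MUCH OF A RANDOM DESIGN MUST BE READ TO RECOVER A SPARSE SUPPORT?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact support recovery in a linear model with well-conditioned random design and Gaussian noise, when only a limited number of cells of the data array may be read, in any adaptive order. There are $p$ variables and at most $s=p^{\vartheta+o(1)}$ nonzero coefficients, with $0<\vartheta<1$. Let $\nu$ be the noise variance divided by the square of the smallest allowed coefficient. These parameters are known, and $\nu$, $1/\nu$ and the range of the coefficients are polynomially bounded.

We find the minimax number of cells, with its exact constant, for sub-Gaussian designs with unknown covariance when $\nu\ge s^2\log^9p$, and for Gaussian designs with known covariance when $\nu\ge s\log^4p$. In these regimes, 4.3% of the cells suffice asymptotically whenever the full sample exceeds its recovery threshold by a fixed factor. With unlimited rows, the critical number of cells is $\vartheta\nu p/(1-\vartheta)$. For Gaussian designs with unknown covariance and a polynomial surplus of rows, the optimal order is $p(\nu+s/\log p)$ over the whole range of $\nu$. All upper bounds are attained in polynomial time.

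## 1. Introduction

Suppose that $n$ independent, identically distributed rows follow the model
$$y_i=x_i^T\beta+\sigma\varepsilon_i,\qquad x_i\in\mathbb R^p,\quad \varepsilon_i\sim N(0,1),\tag{1}$$
with noise independent of the design. We want the support $S$ of $\beta$. It has at most $s$ elements, each with $|\beta_j|\ge a$. Put $\nu=\sigma^2/a^2$.

When $n$ and $p$ are both very large, the data array may be too costly to process or to measure. Bradic [2] asked whether fits on a few small subsamples can stand in for the Lasso on the whole array. That paper ends by proposing, and leaving open, a Neyman–Pearson formulation in which computational cost is constrained and statistical error is minimized. We take the cost to be the number of cells read. This is a lower bound on running time, and it is the actual cost when covariates are measured on demand.

Earlier work covers separate parts of this problem. For a standard Gaussian design and weak signals, the full-data threshold for exact recovery is
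$$n_0=2\nu\big(\sqrt{\log p}+\sqrt{\log s}\big)^2\tag{2}$$
rows [6, 11]. For one expensive covariate, it is classical that extreme responses or residuals are the most informative [9, 15]. For independent coordinates that can be measured repeatedly, adaptive sensing replaces $\log p$ by $\log s$ [3, 7, 10]. Two-stage designs that discard variables appear in [5, 14], and prediction with partially observed attributes is studied in [4]. Our procedures use extreme residuals, sequential elimination, the pilot-and-correction structure of [11], and the joint analysis of [14].

These works do not determine the best use of a reading budget in (1). Each cell can be observed only once, and cells differ in value. Finding the valuable rows is itself costly. Undiscovered variables act as noise, and correlated variables mask each other.

We prove three results, under the conditions of Section 2.

First, we give a strong converse for all adaptive reading rules when $\nu\to\infty$ (Theorem 1). It involves the Lorenz curve of the squared noise and the cost of ranking the rows.

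Second, we attain that bound with the same constant in the two regimes stated in the abstract (Theorem 2). Almost the entire budget goes to a single subsample of complete rows. No irrepresentable condition is required, on the data or on the subsample.

Third, for Gaussian designs with a polynomial surplus of rows, we find the optimal order for strong signals as well (Theorem 3). It is $s/\log p$ cells per column, whereas the Lasso needs order $s\log p$ rows [16].

We write $\ell=\log p$, $[p]=\{1,\dots,p\}$, and $Z$ for a standard normal variable with density $\phi$. Limits are taken as $p\to\infty$. Constants $c,C>0$ depend only on fixed parameters.

Section 2 contains the converse. Section 3 describes the procedure, and Section 4 gives its guarantees. Section 5 treats strong signals. Proofs are in the Appendix.

## 2. Limits of Subsampling

**Condition 1.** For fixed $\vartheta\in(0,1)$ and $D\ge1$, we have $\log s/\log p\to\vartheta$ and $p^{-D}\le\nu\le p^D$. The coefficients lie in
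$$\mathcal B=\{\beta:\ |S|\le s,\ \ a\le|\beta_j|\le ap^{D+3}\text{ for }j\in S\}.$$

**Condition 2.** The matrix $\Sigma=Exx^T$ satisfies $\Sigma\succeq I$. For a fixed $\kappa\ge1$, $Ee^{u^Tx}\le e^{\kappa\|u\|_2^2/2}$ for all $u$.

For a centered Gaussian design, Condition 2 means $I\preceq\Sigma\preceq\kappa I$. Procedures may use $s,a,\sigma$ and the fixed parameters.

**Definition 1.** A *procedure* reads cells of the array $(X,y)$ one at a time and outputs a set $\hat S$. Each choice may be randomized and may depend on all values already seen. It has *depth* $N$ if it never reads more than $Np$ cells. It *succeeds* if $P(\hat S=S)\to1$ uniformly over $\mathcal B$ and the designs considered. It *fails* if $\inf_{\beta\in\mathcal B}P(\hat S=S)\to0$.

For $0<\alpha\le1$, define $z_\alpha$ by $P(|Z|>z_\alpha)=\alpha$, and put
$$\mathcal L(\alpha)=E[Z^2;|Z|>z_\alpha]=\alpha+2z_\alpha\phi(z_\alpha),\qquad m(\alpha)=\mathcal L(\alpha)/\alpha .$$
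The function $\mathcal L$ increases, $m$ decreases to $m(1)=1$, and $m(\alpha)\sim2\log(1/\alpha)$ as $\alpha\to0$. The *effective sample size* at depth $N\le n$ is
$$\mathcal I(N)=N\,m\big(\max\{N/n,\ s/p\}\big).\tag{3}$$
Keeping the most extreme fraction $\alpha$ of the residuals multiplies the information per row by $m(\alpha)$. The term $s/p$ appears because a residual costs about $s$ cells, while a complete row costs about $p$.

**Theorem 1.** *Assume Condition 1, $\nu\to\infty$ and $x\sim N(0,I)$. Fix $\epsilon>0$.*

*(i) If $n\le(1-\epsilon)n_0$, every procedure fails.*

*(ii) If $\mathcal I(N)\le(1-\epsilon)\,2\nu\log s$, every procedure of depth $N$ fails.*

Part (i) is the familiar threshold (2), and we include it because the same inequality proves both parts. It shows that subagging over subsamples chosen independently of the data must use at least $(1-o(1))n_0$ distinct rows. This holds for any weights and any aggregation rule.

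## 3. Extreme-Residual Subsampling

Rescale so that $\sigma=1$. Fix $\epsilon\in(0,1]$ and a target depth $N$.

1. **Pilot.** Read $N_0=\lceil\nu/\ell\rceil$ complete rows and fit the Lasso with penalty $C\sqrt{\ell/N_0}$. Let $b$ retain its $s$ largest coefficients in absolute value.
2. **Ranking.** Form a pool of $n_1$ unused rows: all of them, or $\lfloor Np/(s\ell^3)\rfloor$ if that is fewer. Compute $r_i=y_i-x_i^Tb$ on the pool. Read completely the rows in $I_1=\{i:|r_i|>z_{N/n_1}\}$.
3. **Screening.** With $A_1=[p]$, compute $\hat\beta^{(1)}$ from (4) below. Put $A_2=\operatorname{supp}(b)\cup\{j:|\hat\beta^{(1)}_j|>\epsilon a/10\}$.
4. **Confirmation.** Let $I_2$ consist of the first $n_2=\lceil(1+\epsilon/2)n_0\rceil$ pool rows, with those in $I_1$ removed. Read their entries in $A_2$ and compute $\hat\beta^{(2)}$. Output
$$\hat S=\Big\{j\in A_2:\ \frac{|\tau_1\hat\beta_j^{(1)}+\tau_2\hat\beta_j^{(2)}|}{\tau_1+\tau_2}>\theta\Big\},\qquad \theta=\frac{a\sqrt{\log p}}{\sqrt{\log p}+\sqrt{\log s}}.$$

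Here, for $k=1,2$ and $j\in A_k$,
$$\tau_k=\sum_{i\in I_k}r_i^2,\qquad \hat\beta^{(k)}_j=b_j+\frac1{\tau_k}\sum_{i\in I_k}r_i\,u_{kj}^Tx_{i,A_k}.\tag{4}$$

### 3.1. Choice of the vectors $u_{kj}$

For a Gaussian design with known covariance, take $u_{kj}=\hat V\,\Sigma_{A_kA_k}^{-1}e_j$, where $\hat V$ is the mean of $r_i^2$ over the pool.

For unknown covariance, apply the program of Javanmard and Montanari [8] to a Gram matrix weighted by the squared residuals:
$$G_k=\frac1{\tau_k}\sum_{i\in I_k}r_i^2\,x_{i,A_k}x_{i,A_k}^T,\qquad u_{kj}\in\arg\min\{u^TG_ku:\ \|G_ku-e_j\|_\infty\le\mu\}.\tag{5}$$
We take $\mu=\ell^3/\sqrt\nu$, and set $u_{kj}=0$ if the program is infeasible.

Selecting on residuals destroys the linear model. However, given $x_i$ and $|r_i|$, the sign of $r_i$ follows an exact logistic model for every design. The weights $r_i^2$ in (5) come from linearizing that model.

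## 4. Theoretical Properties

**Theorem 2.** *Assume Conditions 1 and 2, and one of the following:*

*(a) $\nu\ge s^2\ell^9$, with the design distribution unknown;*

*(b) $\nu\ge s\ell^4$, with a Gaussian design of known covariance;*

*(c) $\nu\ell/s\to\infty$ and $n\ge(s+\nu)p^\gamma$ for a fixed $\gamma>0$, with a Gaussian design of known covariance.*

*If, for a fixed $\epsilon>0$,*
$$n\ge(1+\epsilon)n_0\qquad\text{and}\qquad\mathcal I(N)\ge(1+\epsilon)\,2\nu\log s,$$
*then a polynomial-time procedure of depth $N$ succeeds.*

The procedure is that of Section 3, with a different pilot in case (c).

Call $N^*$ the *critical depth* if, for every fixed $\epsilon>0$, some procedure of depth $(1+\epsilon)N^*$ succeeds, while every procedure of depth $(1-\epsilon)N^*$ fails for the standard Gaussian design. Substituting in (3) gives the following.

**Corollary 1.** *Assume Conditions 1 and 2 and one of (a)–(c).*

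*(i) If $n/(2\nu\log p)\to r$ with $(1+\sqrt\vartheta)^2<r<\infty$, then $N^*=n\,\mathcal L^{-1}(\vartheta/r)$.*

*(ii) If $\log(n/\nu)/\log p\to\gamma_0\in(0,\infty]$, then $N^*=\vartheta\nu/\min\{\gamma_0,1-\vartheta\}$.*

*(iii) Whenever $n\ge(1+\epsilon)n_0$, depth $\alpha_*n$ suffices, where*
$$\alpha_*=\mathcal L^{-1}(1/4)\approx0.0427 .$$
*No smaller constant works for all admissible parameters.*

For (iii), use $n_0\ge8\nu\log s$. For its sharpness, let $r\downarrow(1+\sqrt\vartheta)^2$ and $\vartheta\uparrow1$ in (i). Near the full-data threshold, the critical fraction is about 1.4% for $\vartheta=1/4$ and 2.5% for $\vartheta=1/2$.

**Remark 1.** The proof gives $S\subseteq A_2$ and $|A_2|\le p^{1-c}$ with probability tending to one. In the setting of (i), the columns in $A_2$ can therefore be read in full at negligible cost. If the full-data Lasso solution is unique and has no false positives, the Lasso restricted to $A_2$ reproduces it exactly. In this sense, the question of [2] has a positive answer once the subsample may depend on the data.

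## 5. Strong Signals

When $\nu$ is small, the main disturbance comes from the variables not yet found.

**Theorem 3.** *Assume Condition 1 and $n\ge(s+\nu)p^\gamma$ for a fixed $\gamma>0$. There are constants $c,C$ such that:*

*(i) A polynomial-time procedure of depth $C(\nu+s/\log p)$ succeeds over all Gaussian designs satisfying Condition 2, without knowing $\Sigma$.*

*(ii) For $x\sim N(0,I)$, every procedure of depth $c(\nu+s/\log p)$ fails.*

For comparison, take a standard Gaussian design, a uniformly random support and coefficients equal to $a$. A row chosen independently of the data carries at most $\frac12\log(1+s/\nu)=O(\ell)$ nats, while the support has entropy of order $s\ell$. By Fano's inequality, even exhaustive search then needs order $s$ such rows. When $\nu\le s/\ell$, Theorem 3 reads a factor $\ell$ fewer cells than those rows contain.

## 6. Discussion

In the regimes of Theorem 2, one subsample of extreme residuals is optimal to first order among all adaptive reading rules. Every other stage of the procedure has negligible cost.

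The results are asymptotic and use Gaussian noise and known $s,a,\sigma$. We do not determine the constant when $\nu=O(s/\ell)$. For unknown covariance and $\nu<s^2\ell^9$, we obtain only the order, and only under the assumptions of Theorem 3.

## Appendix: Detailed Proofs

Since rows are i.i.d., we may assume that a procedure visits new rows in increasing order. We also use
$$m\big(\max\{(1+o(1))N/n,\ sp^{-1+o(1)}\}\big)\sim m\big(\max\{N/n,s/p\}\big).\tag{6}$$
Indeed, $m(\alpha)/t\le m(t\alpha)\le m(\alpha)$ for $t\ge1$. Along subsequences, either the two arguments in (6) have ratio tending to one, or both equal $p^{\vartheta-1+o(1)}$.

### A. Preliminary Lemma

Assume Condition 1 and $\nu\to\infty$. Consider $q\sim p$ independent standard Gaussian columns and $\beta=a1_U$, where $U$ is uniform among sets of size $k\in[s/2,s]$. Write $P_U$ for the law given $U$.

For $|W|=k+1$, let $\tilde P_W$ be the auxiliary law with coefficients $a1_W$ and noise variance $\sigma^2-a^2$. For $j\notin U$, let $\Lambda_j$ be the likelihood ratio of $\tilde P_{U\cup\{j\}}$ to $P_U$ on any sigma-field that determines $\hat S$.

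For each $W$ we have $\sum_{j\in W}\tilde P_W(\hat S=W\setminus\{j\})\le1$. Sum over $W$ and use $\binom q{k+1}=\binom qk\frac{q-k}{k+1}$. This gives
$$E\Big[1\{\hat S=U\}\,\frac1{q-k}\sum_{j\notin U}\Lambda_j\Big]\le\frac1{k+1}.\tag{7}$$

Put $\rho=\nu^{-1/2}$ and $t_i=(y_i-a\sum_{l\in U}x_{il})/\sigma$. Under both laws, the pairs $(t_i,x_{ij})$ are standard bivariate normal and independent of the other columns. Their correlation is $0$ under $P_U$ and $\rho$ under $\tilde P_{U\cup\{j\}}$. The likelihood ratio $\lambda_{ij}$ of $x_{ij}$ given $t_i$ satisfies
$$\log\lambda_{ij}=-\tfrac12\log(1-\rho^2)+\frac{2\rho t_ix_{ij}-\rho^2t_i^2-\rho^2x_{ij}^2}{2(1-\rho^2)}.\tag{8}$$

**Lemma 1.** *Suppose a procedure reads at most $Np$ cells, where $N\le n$, and at most $n_y$ responses. Put $\bar n=\min\{n,n_y+2N\}$. If $N\,m(N/\bar n)\le(1-\epsilon)2\nu\log s$, then $P(\hat S=U)\to0$.*

*Proof.* Fix $U$, $j\notin U$ and a small $\eta\in(0,1)$. Enlarge the record of the procedure as follows. Reveal its random seed and all columns other than $j$. Reveal $t_i$ just before the first request for either $y_i$ or $x_{ij}$.

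Under both laws, each newly revealed $t_i$ is standard normal given the past. Hence $\Lambda_j=\prod_{i\in R_j}\lambda_{ij}$, where $R_j$ is the set of rows read in column $j$.

Call $j$ *light* if $|R_j|\le(1+\eta)N$. In that case at most $\bar n$ of the $t_i$ are revealed. List them in order as $Z_1,Z_2,\dots$, and extend the list by independent normals. With $z=z_{N/\bar n}$, a light column satisfies
$$\sum_{i\in R_j}t_i^2\le(1+\eta)Nz^2+\sum_{i\le\bar n}(Z_i^2-z^2)_+ .$$
The right side has mean at most $(1+\eta)N\,m(N/\bar n)$. Its variance is at most $8N$, because $P(Z^2>z^2+v\mid Z^2>z^2)\le e^{-v/2}$. Since $N\le2\nu\log s$, it exceeds its mean by $\eta\nu\log s$ with probability $o(1)$.

A Gaussian integral gives, for large $p$,
$$E_U[\lambda_{ij}^{-\eta}\mid t_i]=\frac{(1-\rho^2)^{(1+\eta)/2}}{\sqrt{1-(1+\eta)\rho^2}}\exp\Big\{\frac{\eta(1+\eta)\rho^2t_i^2}{2(1-(1+\eta)\rho^2)}\Big\}\le e^{\eta(1+2\eta)\rho^2t_i^2/2+C\rho^4}.$$
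The resulting supermartingale shows that, with probability at least $1-s^{-\eta^2}$,
$$-\log\Lambda_j\le\frac{1+2\eta}{2\nu}\sum_{i\in R_j}t_i^2+\frac{C|R_j|}{\eta\nu^2}+\eta\log s .$$
For a light column the middle term is $o(\log s)$. Thus, for $\eta$ small enough,
$$P_U\big(j\text{ is light},\ \Lambda_j<s^{-1+\epsilon/2}\big)=o(1)$$
uniformly in $U$ and $j$.

At most $p/(1+\eta)$ columns are not light. So at least a fraction $\eta/3$ of the columns outside $U$ are always light. Now (7) yields
$$s^{-1+\epsilon/2}\big\{\tfrac\eta3P(\hat S=U)-o(1)\big\}\le2/s.\qquad\square$$

### B. Proof of Theorem 1

**Part (i).** Extra rows can be ignored, so we may take $\epsilon$ small and $n=\lfloor(1-\epsilon)n_0\rfloor$. Use (7) with $q=p$, $k=s$ and the whole array.

Here $n/\ell\to\infty$. Thus $\|t\|_2^2/n\to1$, and $\|X_j\|_2^2/n\to1$ uniformly in $j$, in probability. Also $\max_{j\notin U}X_j^Tt/\|t\|_2=(1+o_P(1))\sqrt{2\ell}$. Keeping only the largest term and using (8),
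$$\log\Big(\frac1{p-s}\sum_{j\notin U}\Lambda_j\Big)\ge-\tfrac12\big(\sqrt{n/\nu}-\sqrt{2\ell}\big)^2-o_P(\ell)\ge-(1-\epsilon)\log s-o_P(\ell).$$
Therefore (7) forces $P(\hat S=U)\to0$.

**Part (ii).** Give the first $s_0=\lfloor s/2\rfloor$ columns the coefficient $R=ap^{D+3}$. On the other $q=p-s_0$ columns use the model of Section A, with $k=s-s_0$ and responses $y_i'$. Then
$$y_i/R=\sum_{l\le s_0}x_{il}+y_i'/R.\tag{9}$$

We simulate a given procedure from the smaller array. In each row, generate the $s_0+1$ values $x_{i1},\dots,x_{is_0},y_i/R$ as though $y_i'$ were zero. Use them to answer the first $s_0$ requests among these cells. If the last one is requested, read $y_i'$ and answer according to (9). Other requests are passed to the smaller array.

Condition on the smaller array. Each of the first $s_0$ answers in a row is conditionally Gaussian in both the real and the simulated run. The two variances agree and are at least $1/2$, and the means differ by at most $|y_i'|/R$. By the chain rule, the Kullback–Leibler divergence between the runs is at most
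$$s_0\,Np\,a^2(\nu+s)/R^2=o(1),$$
since $N\le2\nu\ell$.

The simulation reads at most $Np$ cells and at most $n_y=Np/s_0$ responses. By (6), $N\,m(N/\bar n)\sim\mathcal I(N)$, so Lemma 1 applies. $\square$

### C. Proof of Theorem 2

Set $\sigma=1$, so $a=\nu^{-1/2}$. The function $\mathcal I$ is continuous and increasing, and $\mathcal I(N)/N$ is nonincreasing. After decreasing $\epsilon$ and $N$, it therefore suffices to assume
$$\mathcal I(N)=(1+\epsilon)2\nu\log s$$
and to read $(1+o_P(1))Np$ cells. We abort if the original budget is reached. Note that $c\nu\le N\le C\nu\ell$.

#### C.1. The pilot and the selected rows

Under Condition 2, the Lasso on $N_0\ge Cs\ell$ rows has squared Euclidean error at most $Cs\ell/N_0$, with probability tending to one [1, 12]. Keeping its $s$ largest entries at most doubles the error norm. In cases (a) and (b), the vector $\delta=\beta-b$ thus satisfies
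$$\|\delta\|_2^2\le Cs\ell^2/\nu,\qquad\|\delta\|_1\le Cs\ell/\sqrt\nu.\tag{10}$$

For case (c), use the pilot at the end of Section D.1. In all three cases the pilot uses $o(n)$ rows and $o(Np)$ cells, and with probability tending to one
$$\|\delta\|_2^2\le C/\ell^2,\qquad|\operatorname{supp}(b)|\le s\ell^2.\tag{11}$$
Condition on such a pilot. Computing the residuals costs $O(Np/\ell)$ cells.

Put $\alpha=N/n_1\ge1/p$. We have $n_1\ge(1+\epsilon-o(1))n_0\ge n_2$, and $n_1\mathcal L(\alpha)\sim\mathcal I(N)$ by (6). Hence $\alpha\le\mathcal L(\alpha)\le1/3$ for large $p$.

Let $B$ be $\{t:|t|>z_\alpha\}$ or its complement. For $d\in\{0,2\}$ define
$$\omega_d(h)=\int_Bt^d\phi(t-h)\,dt=e^{-h^2/2}\int_Bt^d\phi(t)\cosh(th)\,dt .$$
The density $t^d\phi(t)$ is sub-Gaussian and gives $B$ mass at least $1/p$. Conditioned on $B$, it is symmetric with sub-Gaussian norm at most $C\sqrt\ell$. Consequently $e^{-h^2/2}\le\omega_d(h)/\omega_d(0)\le e^{C\ell h^2}$.

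Take $h=x^T\delta$. By Cauchy–Schwarz, Condition 2 and (11), every $\psi$ with $E\psi(x)^2\le C$ satisfies
$$\big|E[r^d\psi(x);\,r\in B]-\omega_d(0)E\psi(x)\big|\le C\,\omega_d(0)\,\ell\|\delta\|_2^2.\tag{12}$$
Use $\psi=1$, the bound $E[r^4\mid r\in B]\le C\ell^2$, and Chebyshev's inequality. With probability tending to one,
$$|I_1|\sim N,\quad\tau_1\sim\mathcal I(N),\quad\tau_1+\tau_2\ge(1-o(1))n_2,\quad|I_k|\ge c\nu,\quad\tau_k\ge c|I_k|.\tag{13}$$

#### C.2. Bias and fluctuation

We construct sigma-fields $\mathcal F_1\subset\mathcal F_2$ such that $\tau_1,\tau_2$ are $\mathcal F_1$-measurable, $\hat\beta^{(1)}$ is $\mathcal F_2$-measurable, and the following holds for $k=1,2$.

**(P)** Outside an $\mathcal F_k$-measurable event of probability $o(1)$, if $S\subseteq A_k$, then every $\hat\beta_j^{(k)}$ has conditional mean $\beta_j+o(a)$ given $\mathcal F_k$. It is also conditionally sub-Gaussian with variance proxy $(1+o(1))/\tau_k$. Both statements are uniform in $j\in A_k$.

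Note that $S\subseteq A_k$ implies $\operatorname{supp}(\delta)\subseteq A_k$.

*Cases (b) and (c).* Let $\mathcal F_1$ be generated by the pool residuals, and let $\mathcal F_2$ add the rows in $I_1$. With $V=1+\delta^T\Sigma\delta$,
$$x_i\mid r_i\sim N\big(r_i\Sigma\delta/V,\ \Sigma-\Sigma\delta\delta^T\Sigma/V\big).\tag{14}$$
So $\hat\beta_j^{(k)}$ is conditionally Gaussian, with mean $b_j+\delta_j\hat V/V$ and variance at most $\hat V^2/\tau_k$. Since $\hat V/V=1+O_P(\nu^{-1/2})$ and $\|\delta\|_2\to0$, (P) follows.

*Case (a).* We first show that (5) is feasible, with value at most $1+\mu$.

Condition on the index set $I_1$ and, when $k=2$, on its rows. Then $A_k$ is fixed, and the rows in $I_k$ are i.i.d. from the law conditioned on $r\in B$. For fixed $u,v$ of norm at most one and supported on $A_k$, put
$$W=r^2\{(u^Tx)(v^Tx)-u^T\Sigma v\}.$$
By (12), its conditional mean is at most $C\ell^2\|\delta\|_2^2$ in absolute value. Its unconditional $L^{4\ell}$ norm is at most $C\ell^2$, and conditioning multiplies that norm by at most $(2p)^{1/(4\ell)}\le C$.

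The Marcinkiewicz–Zygmund and Markov inequalities bound the centered sum of the $W_i$ by $C\ell^{5/2}|I_k|^{1/2}$, with probability at least $1-p^{-4}$. Together with (10) and (13), this gives
$$|u^T(G_k-\Sigma_{A_kA_k})v|\le C\big(\ell^{5/2}\nu^{-1/2}+s\ell^4/\nu\big)\le\mu .$$
Take $u=\Sigma_{A_kA_k}^{-1}e_j$, and let $v$ be $u$ or a coordinate vector. A union bound proves the claim for all $j$.

Now let $\mathcal F_1$ be generated by all $(x_i,|r_i|)$ in the pool, and let $\mathcal F_2$ add the signs in $I_1$. Given $\mathcal F_1$, the signs are independent. With $h_i=x_i^T\delta$,
$$E[r_i\mid\mathcal F_1]=|r_i|\tanh(|r_i|h_i)=r_i^2h_i+O(r_i^4|h_i|^3).$$
Hoeffding's lemma gives the variance proxy $u_{kj}^TG_ku_{kj}/\tau_k\le(1+\mu)/\tau_k$. By the constraint in (5) and Cauchy–Schwarz, the conditional bias is at most
$$\mu\|\delta\|_1+C\max_ir_i^2|h_i|^3 .$$
The pool has polynomial size, so the maximum is at most $C\ell^{5/2}\|\delta\|_2^3$ with probability tending to one. By (10), the bias is at most
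$$Ca\big(s\ell^4/\sqrt\nu+s^{3/2}\ell^{11/2}/\nu\big)=o(a).$$
This proves (P).

#### C.3. Bounding the two errors

By (P) and (13), screening loses a true variable with probability at most
$$2s^{\,1-(1-\epsilon/10)^2(1+\epsilon)+o(1)}+o(1)=o(1).$$
On the same good event, a null variable passes the screening threshold with conditional probability at most $s^{-c}$. Hence $|A_2|\le p^{1-c'}$ with probability tending to one, for some $c'>0$. Confirmation then costs $n_2|A_2|=o(Np)$ cells, and the total is $(1+o_P(1))Np$.

Let $\xi_j^{(k)}$ be $\hat\beta_j^{(k)}$ minus its conditional mean. Set it to zero if $j\notin A_k$, if $S\not\subseteq A_k$, or on the exceptional event in (P). By successive conditioning, $\tau_1\xi_j^{(1)}+\tau_2\xi_j^{(2)}$ has variance proxy $(1+o(1))(\tau_1+\tau_2)$ given $\mathcal F_1$.

Finally, $n_0\theta^2/2=\log p$ and $n_0(a-\theta)^2/2=\log s$. So the probability of any error is at most
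$$2p^{-\epsilon/2+o(1)}+2s^{-\epsilon/2+o(1)}+o(1).\qquad\square$$

### D. Proof of Theorem 3

#### D.1. Upper bound

For $A\subseteq[p]$, let $b^A$ be the population regression coefficient of $y$ on $x_A$. Put
$$M=S\setminus A,\qquad g=\Sigma(\beta-b^A),\qquad F(A)=(\beta-b^A)^Tg.$$
Since $g_A=0$ and $I\preceq\Sigma\preceq\kappa I$,
$$\|\beta_M\|_2^2\le F(A)=\beta_M^Tg_M,\qquad\|g\|_2^2\le\kappa F(A),\qquad F(A\cup T)\le F(A)-\|g_T\|_2^2/\kappa.\tag{15}$$
The last inequality is the usual greedy progress bound (compare [13]). It follows by trying $b^A+g_T/\kappa$.

A *fit* on $A$, where $|A|\le s\ell^2$, means least squares on $n'=\lceil(s+\nu)\ell^4\rceil$ fresh rows. It returns coefficients $b$ and a residual mean square $\hat V$. Write $V_A=\sigma^2+F(A)$. Given $X_A$, the error $b-b^A$ is $N(0,V_A(X_A^TX_A)^{-1})$. Gaussian tail bounds show that, with probability $1-O(1/p)$, we have $X_A^TX_A\succeq n'\Sigma_{AA}/2$, $\hat V=(1+o(1))V_A$, and
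$$\|b-b^A\|_\infty+\|\Sigma(b-b^A)\|_\infty\le C\sqrt{V_A\ell/n'},\qquad\|b-b^A\|_2^2\le CV_A/\ell^2.\tag{16}$$

Set $k_0=\lceil\log\ell\rceil$, $c_0=1/(64\kappa)$ and $\gamma'=\min\{\gamma,1-\vartheta\}/4$.

**Lemma 2.** *Suppose $|A|\le s\ell^2$, $F(A)\le f$, $k_0\le k\le2s$, and $K:=16k(\sigma^2+f)/f\le(s+\nu)\ell$. There is a routine, called a sweep, with inputs $A,f,k$ and the following properties, with probability at least $1-\ell^{-3}$.*

*It uses at most $(s+\nu)p^{\gamma'}$ fresh rows and $Cp(1+K/\ell)+(s+\nu)p^{1-\gamma'}$ cells. It returns a set $T$ with $|T|\le Ck$. If $k\ge\|\beta_M\|_1^2/f$, then $F(A\cup T)\le(1-2c_0)f$.*

*Proof.* Put $u=\frac14\sqrt{f/k}$, so that $Ku^2=\sigma^2+f$. Make a fit on $A$. Compute residuals on fresh rows, and accept a row if $r_i^2\ge\gamma'\ell\hat V$. The acceptance probability is $p^{-\gamma'/2+o(1)}$.

Start from $T_0=[p]$. At stage $q=1,\dots,\lceil\log_2\ell\rceil$, take $N_q=\lceil C_12^qK/\ell\rceil$ new accepted rows and read their entries in $T_{q-1}$. Set
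$$\hat g^{(q)}=\hat V\,\frac{\sum r_ix_i}{\sum r_i^2},\qquad T_q=\{j\in T_{q-1}:|\hat g_j^{(q)}|\ge u/2\}.$$
Return the last set. In the analysis, $\hat g^{(q)}$ is defined on all coordinates.

Given the residuals, Gaussian conditioning as in (14) gives $\hat g^{(q)}=\bar g+\xi^{(q)}$. By (16),
$$|\bar g_j-g_j|\le|g_j|/20+u/10.$$
The vector $\xi^{(q)}$ is centered Gaussian, with covariance at most $\kappa\hat VI/(\gamma'\ell N_q)$. Choose $C_1$ so that this is at most $v_qI$, where $v_q=2^{-q}u^2/(3200\kappa)$.

For a fixed set $J$, put $\Phi_q(J)^2=\sum_{j\in J}(|\xi_j^{(q)}|-u/8)_+^2$. Its mean is at most $|J|v_qe^{-2^q}$, and $\Phi_q(J)$ is 1-Lipschitz in $\xi^{(q)}$. By Gaussian concentration, with probability at least $1-\ell^{-4}$,
$$\Phi_q(J)^2\le2v_q\big(|J|e^{-2^q}+8\log\ell\big).\tag{17}$$
Apply (17) at every stage to $J=[p]$ and to $H=\{j:|g_j|\ge u\}$.

A coordinate with $|g_j|<u/8$ survives stage $q$ only if $|\xi_j^{(q)}|\ge u/4$. By (15) and (17), $|T_q|\le C(k+pe^{-2^q})$. This gives $|T|\le Ck$ and $\sum_q|T_{q-1}|N_q\le Cp(1+K/\ell)$.

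Only $C(K+\ell)$ accepted rows are needed. Markov's inequality therefore gives the stated row count, with failure probability at most $p^{-c}$. Each row used for a fit or a residual costs at most $s\ell^2+1$ cells, which gives the remaining cost term.

If $j\in H$ is dropped at stage $q$, then $|\xi_j^{(q)}|-u/8\ge|g_j|/5$. Hence
$$\|g_{H\setminus T}\|_2^2\le25\sum_q\Phi_q(H)^2\le\frac{50u^2(|H|+8k)}{3200\kappa}\le\frac f{32}.$$
The last assertion of the lemma is clear if $F(A)\le f/2$. Otherwise, when $k\ge\|\beta_M\|_1^2/f$, (15) gives
$$f/2\le u\|\beta_M\|_1+\sqrt f\,\|g_H\|_2\le f/4+\sqrt f\,\|g_H\|_2 .$$
Thus $\|g_H\|_2^2\ge f/16$ and $\|g_T\|_2^2\ge f/32$. Apply the last part of (15). $\square$

*The procedure.* Start with $A=\emptyset$, and put $f_t=\kappa sa^2p^{2D+6}(1-c_0)^t$. Round $t$ begins with $F(A)\le f_t$. Every sweep in it uses $f=f_t$, and its output is added to $A$.

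- If $f_t\ge\sigma^2$, run sweeps with $k=k_0,2k_0,4k_0,\dots$. After each, make a new fit. End the round when $\hat V-\sigma^2\le(1-\frac32c_0)f_t$.
- If $f_t<\sigma^2$, run one sweep with $k=\max\{k_0,\min(s,f_t/a^2)\}$.

When $f_t<a^2$, make a last fit and threshold it at $a/2$. Abort if the rows or the budget run out.

*Correctness.* Let $M_t$ be the missed set at the start of round $t$, and put $k_t^*=\|\beta_{M_t}\|_1^2/f_t$. By (15),
$$k_t^*\le|M_t|\le\min(s,f_t/a^2).$$
In a round of the first kind, $\hat V-\sigma^2$ estimates $F(A)$ with error $o(f_t)$. The round therefore ends no later than the first $k\ge k_t^*$. In both kinds of round, the final set satisfies $F(A)\le f_{t+1}$.

There are $O(\ell)$ rounds and $O(\ell^2)$ sweeps, and each round adds $O(s)$ variables. Also $K\le64s$ in the first kind of round and $K\le32\nu k_0$ in the second. So Lemma 2 applies throughout, the total failure probability is $o(1)$, and $o(n)$ rows are used. At the end $F(A)<a^2$, which forces $S\subseteq A$. The last fit recovers $S$ by (16).

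*Cost.* Put $d_t=|M_t\setminus M_{t+1}|$. Then $\sum_td_t\le s$ and $\|\beta_{M_t\setminus M_{t+1}}\|_1\le\sqrt{d_tf_t}$. Consequently
$$\sqrt{k_t^*}\le\sum_{t'\ge t}(1-c_0)^{(t'-t)/2}\sqrt{d_{t'}} .$$
Young's convolution inequality gives $\sum_tk_t^*\le Cs$. So the values of $K$ in rounds of the first kind sum to $O(s)$.

In a round of the second kind, $K\le32(\nu+k_0\sigma^2/f_t)$, and these values sum to $O(\nu\ell)$. The total cost is $O\big(p(\ell^2+s/\ell+\nu)\big)$. Since $\ell^2=o(s/\ell)$, part (i) follows. $\square$

*The pilot for Theorem 2(c).* Stop as soon as $f_t<\sigma^2/\ell^2$, and make a fit. Only $O(\log\ell)$ rounds of the second kind have occurred. The bound $\sum_t k_t^*\le Cs$ still holds, by counting the variables still missed as a last block $d_t$. The cost is
$$O\big(p\{s/\ell+\nu(\log\ell)^2/\ell\}\big)=o(p\nu).$$
Finally, $F(A)<\sigma^2/\ell^2$ and (16) give (11).

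#### D.2. Lower bound

If $\nu\ge s/\ell$, apply Lemma 1 with $q=p$, $k=s$ and $n_y=Np$. Since $m(N/\bar n)\le(2+o(1))\ell$, depth $\vartheta\nu/2$ fails. It remains to show that depth $N=\eta^2s/\ell$ fails, for a small fixed $\eta$.

Rescale so that $a=1$. Form $s$ disjoint groups of $d=\lfloor p/s\rfloor$ columns. Choose one true column uniformly in each group, independently, and give it coefficient one.

Put $L=\lceil\eta s/\ell\rceil$, and call a column *heavy* once $L$ of its entries have been read. If $|\hat S|=s$, let the procedure finish by making all selected columns heavy. It still reads at most $2Np$ cells, so at most $2\eta p$ columns become heavy.

Stop the run when $\lceil s/2\rceil$ true columns are heavy, and call this event $\mathcal E$. Exact recovery implies $\mathcal E$. Call the first $L$ entries read in a true column *early*, and the others *late*.

*A reference law.* Define a law $P_0$ for the support and the run as follows. The support has the same prior. Early entries and entries of null columns are fresh standard normals. A response or late entry is drawn from its true conditional law, given only the response and late entries already read in its row.

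Under $P_0$, the answers depend on the support only through which heavy columns are true. Fix all random seeds. Order each group by the times at which its columns become heavy, followed by the other columns in index order.

The ranks of the $s$ true columns determine the run, and hence the support. The map from supports to rank vectors is thus a bijection of $[d]^s$, so the ranks are independent and uniform.

On $\mathcal E$, some $\lceil s/2\rceil$ ranks sum to at most $2\eta p$. At least $s/4$ ranks are then at most $9\eta d$. Hence
$$P_0(\mathcal E)\le2^s(9\eta)^{s/4}.\tag{18}$$

*The likelihood ratio.* At any time, associate the following quantities with a row:

- $k$ is the number of early entries read, and $e$ is their sum;
- $w$ is $\nu$ plus the number of unread true entries;
- $v=w+k$, which is at least $s/3$ up to the stopping time;
- $r$ is the response minus all true entries read, defined once the response is read.

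The conditional densities telescope within each row. Summing over rows whose response has been read,
$$\log\frac{dP}{dP_0}=\sum\Big\{\frac12\log\frac vw+\frac{(r+e)^2}{2v}-\frac{r^2}{2w}\Big\}\le\sum\Big\{\frac12\log\frac vw+\frac{e^2}{2v}+\frac{re}v\Big\}.\tag{19}$$

Work under the true law $P$, given the support. After the response is read, the next true entry $x$ of the row is $N(r/w,1-1/w)$. Therefore $r/w$, taken to be zero before the response is read, is a martingale. Its increments are conditionally Gaussian, and its predictable variation is $1/w$ once the response is read.

The exponential martingale inequality, with a union bound over at most $p^2$ rows and $s+1$ values of $w$, gives $|r|\le C\sqrt{\ell w}$ throughout, with probability $1-o(1)$.

The values of $w$ just before successive reads in a row exceed one and decrease by one each time. So any $k$ such reads satisfy
$$\sum w^{-1/2}\le2\sqrt k.\tag{20}$$
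The conditional means of the early entries thus sum to at most $C\sqrt{\ell k}$ in absolute value. Their centered parts obey the same bound, by the same martingale inequality. With probability $1-o(1)$, all rows therefore satisfy
$$|r|\le C\sqrt{\ell w},\qquad|e|\le C\sqrt{\ell k}\tag{21}$$
at all times. Stop also at the first violation of (21).

Let $k_i$ be the final value of $k$ in row $i$, so that $\sum_ik_i\le sL$. Under (21), the first two terms on the right of (19) are at most $C\ell k_i/s$. For the logarithm, this is immediate if $k_i\le v/2$. Otherwise $k_i\ge s/6$, and $\log(v/w)\le\log(1+s/\nu)\le C\ell$ by Condition 1.

It remains to control $Y=re/v$, which we set to zero before the response is read. There are three kinds of increment.

- Reading the response gives conditional mean zero and variance $we^2/v^2\le C\ell k/s$.
- A subsequent early entry changes $Y$ by $\{x(r-e)-x^2\}/v$. The conditional mean is at most $C\ell(1+\sqrt{k/w})/s$, and the variance is at most $C\ell/s$.
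- A subsequent late entry changes $Y$ to $(r-x)e/(v-1)$. The mean increment is $-rek/\{wv(v-1)\}\le C\ell k^{3/2}/(s^2\sqrt w)$, and the variance is at most $C\ell k/s^2$.

A row has at most $s$ late entries. By (20), its conditional means and its conditional variances each sum to at most $C\ell k_i/s$. Summed over rows, both are at most $C\ell L\le C\eta s$.

For small $\eta$, Chebyshev's inequality for the stopped martingale now gives $\log(dP/dP_0)\le2s$ with $P$-probability $1-o(1)$. By (18),
$$P(\hat S=S)\le P(\mathcal E)\le e^{2s}\,2^s(9\eta)^{s/4}+o(1),$$
which tends to zero if $\eta$ is small enough. $\square$
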